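# Polynomial Excess Risk Bounds from Infinite-Sample Consistency in Multi-Category Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2004) proved that for an infinite-sample consistent $K$-category formulation, every classification accuracy $\varepsilon_1$ is guaranteed by some surrogate accuracy $\varepsilon_2>0$. The proof uses compactness and gives no lower bound on $\varepsilon_2$. We consider convex formulations whose optimality equation is given, for all $K$, by one semi-algebraic formula with finitely many sums over the classes. We show that consistency alone then allows $\varepsilon_2=(\varepsilon_1/K)^p$, with $p$ independent of $K$. Smoothness, curvature and existence of minimizers are not assumed. The bound extends to inconsistent formulations, with the smallest possible additive constant. For polyhedral and for smooth semi-algebraic losses we obtain the exponents one and two in $\varepsilon_1$, with constants polynomial in $K$. Counter-examples show that without convexity, or with general pairwise sums, $\varepsilon_2$ can be doubly exponentially small in $K$.

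## 1. Motivation

Suppose that a label $y\in\{1,\ldots,K\}$ is to be predicted from an input $x$. A large margin method fits a vector of scores by solving

$$\hat{\mathbf f}=\arg\min_{\mathbf f\in C}\frac1n\sum_{i=1}^n\Psi_{Y_i}(\mathbf f(X_i)) \tag{1}$$

over a function class $C$, and predicts a class with the largest score.

The basic justification of this method is Theorem 3 of Zhang (2004). It assumes a pointwise condition called infinite-sample consistency (ISC). It concludes that for each $\varepsilon_1>0$ there is an $\varepsilon_2>0$ such that, under every distribution, excess $\Psi$ risk at most $\varepsilon_2$ implies excess classification error at most $\varepsilon_1$. Tewari and Bartlett (2007) characterized the condition geometrically. Steinwart (2007) and Ramaswamy and Agarwal (2016) extended the theory to other target losses.

These results leave the size of $\varepsilon_2$ open. As Osokin et al. (2017) stressed, a consistent method may have no useful finite-sample guarantee if $\varepsilon_2$ decays too quickly with the size of the problem.

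Quantitative bounds have mostly been derived one family at a time. Bartlett et al. (2006) settled the case of binary margin losses. Multi-category bounds under structural or curvature conditions appear in Zhang (2004), Pires and Szepesvári (2016), Duchi et al. (2018), Nowak-Vila et al. (2019) and Mao et al. (2024). Cao et al. (2025) constructed smooth losses with linear bounds. The result closest to ours is due to Frongillo and Waggoner (2021), who showed that for a polyhedral loss, consistency by itself implies a linear bound. Their theorem concerns a fixed $K$, and its constant is expressed through Hoffman constants.

For fixed $K$, a power bound for a consistent semi-algebraic loss also follows from the usual Łojasiewicz argument. That argument gives neither an exponent independent of $K$ nor a constant polynomial in $K$.

We use the fact that a multi-category method is normally specified by the same formula for every $K$. For a broad class of convex formulas, we prove that ISC automatically gives $\varepsilon_2=(\varepsilon_1/K)^p$. We also show that no such statement holds for all losses allowed in Zhang's theorem. We do not estimate $p$, and the known bounds for individual losses remain more precise where they apply.

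Section 2 fixes notation and defines the class of formulations. Section 3 states the main results. Section 4 gives examples, Section 5 treats kernel methods, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Multi-Category Classification

Let $K\ge2$, let $\Lambda_K$ be the probability simplex in $R^K$, and let $\mathbf e_c$ be the $c$-th unit vector. A formulation consists of a nonempty set $\Omega_K\subset R^K$ and functions $\Psi_1,\ldots,\Psi_K:\Omega_K\to R$ that are continuous and bounded below. Put

$$W(\mathbf q,\mathbf f)=\sum_c q_c\Psi_c(\mathbf f),\qquad W^*(\mathbf q)=\inf_{\mathbf f\in\Omega_K}W(\mathbf q,\mathbf f),\qquad \Delta W=W-W^*.$$

The prediction $T(\mathbf f)$ is any index of a largest component of $\mathbf f$.

**Definition 1 (Zhang, 2004)** *The formulation is ISC if $\inf\{\Delta W(\mathbf q,\mathbf f):\mathbf f\in\Omega_K,\ f_c=\max_kf_k\}>0$ whenever $\mathbf q\in\Lambda_K$ and $q_c<\max_kq_k$.*

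For $\varepsilon>0$, the calibration function is

$$\delta_K(\varepsilon)=\inf\{\Delta W(\mathbf q,\mathbf f):\ f_c=\max_kf_k\text{ and }\max_kq_k-q_c\ge\varepsilon\text{ for some }c\}.$$

It is non-decreasing, and equals $+\infty$ for $\varepsilon>1$. Following Osokin et al. (2017), we measure inconsistency by the level

$$d_K=\inf\{\varepsilon>0:\delta_K(\varepsilon)>0\}.$$

Lemmas 27 and 28 of Zhang (2004) state that $W^*$ is continuous on $\Lambda_K$ and that ISC implies $d_K=0$. The converse implication is immediate.

We now specify what it means to use one formula for all $K$. A related notion for convex sets is studied by Levin and Chandrasekaran (2023). In this paper, a set is *semi-algebraic* if it is a finite Boolean combination of polynomial inequalities with **rational** coefficients. A function is semi-algebraic if its graph is. Maxima, rational powers and real algebraic constants are therefore allowed.

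**Definition 2** *Consider a relation, given for every $K\ge2$, between a global variable $\theta$ and class variables $x_1,\ldots,x_K$, each of a dimension independent of $K$. The relation is additive if there are an integer $r$ and a semi-algebraic set $Z$, both independent of $K$, such that it holds exactly when*

$$\exists z_1,\ldots,z_K\in R^r:\qquad \Big(\theta,\ \sum_{j}z_j,\ x_k,\ z_k\Big)\in Z\quad\text{for all }k.$$

The relation $\theta=\sum_kx_k$ is additive, and so is any semi-algebraic condition imposed on every pair $(\theta,x_k)$. Additive relations are closed under conjunction, by concatenating the $z_k$. They are closed under existential quantification: a class variable can be absorbed into $z_k$, and a global variable can be replaced by the sum of new free components of the $z_k$.

We may also use $K=\sum_k1$. To select a class $c$, we use indicators $i_k\in\{0,1\}$ with sum one, so that $x_c=\sum_ki_kx_k$.

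A *scale* $(I,\sigma)$ is one of the pairs $(R,\mathrm{id})$, $((0,\infty),\mathrm{id})$ and $(R,\exp)$. We write $\xi\in\partial W(\mathbf q,\mathbf f)$ if $W(\mathbf q,\mathbf g)\ge W(\mathbf q,\mathbf f)+\xi\cdot(\mathbf g-\mathbf f)$ for all $\mathbf g\in\Omega_K$.

**Definition 3** *A sequence of formulations, one for each $K\ge2$, is an algebraic convex family if the following hold for some scale $(I,\sigma)$.*

- *$\Omega_K$ is a convex, relatively closed subset of $I^K$, and each $\Psi_c$ is convex.*
- *The formulation is symmetric: permuting coordinates preserves $\Omega_K$ and permutes $(\Psi_c)_c$ in the same way.*
- *The relation "$\mathbf q\in\Lambda_K$, $\mathbf f\in\Omega_K$, $\xi\in\partial W(\mathbf q,\mathbf f)$" is additive in the class variables $(q_k,\sigma(f_k),\xi_k)$.*

*The family has algebraic values if, in addition, the relation "$\mathbf f\in\Omega_K$ and $v_k=\Psi_k(\mathbf f)$ for all $k$" is additive in $(\sigma(f_k),v_k)$.*

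The third condition says that the optimality equations of different classes interact only through finitely many sums. For logistic regression, for instance, it reads $\xi_k=u_k/\sum_ju_j-q_k$ with $u_k=e^{f_k}$.

## 3. Polynomial Bounds on the Approximation Error

As in Zhang (2004), an error on class $c$ may cost $a_c$. We normalize the costs so that $0<a_c\le1$. Let $\ell$ be the expected cost of a classifier and $\ell_B$ its Bayes value. For a measurable predictor $\mathbf f(\cdot)$ with values in $\Omega_K$, define

$$\mathcal R(\mathbf f)=\mathbf E\,a_Y\Psi_Y(\mathbf f(X))-\inf_{\mathbf g}\mathbf E\,a_Y\Psi_Y(\mathbf g(X)),$$

where the infimum is over all such predictors. The following is our main result. It is proved in Appendix B, using general facts from Appendix A.

**Theorem 4** *For every algebraic convex family there is an integer $p\ge1$ such that, for all $K\ge2$,*

$$\delta_K(d_K+t)\ge(t/K)^p\qquad(0<t\le1). \tag{2}$$

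*Consequently, for all costs, distributions and predictors,*

$$\ell(T(\mathbf f))-\ell_B\le d_K+K\,\mathcal R(\mathbf f)^{1/p}. \tag{3}$$

*At every $K$ for which the formulation is ISC, $\mathcal R(\mathbf f)\le(\varepsilon_1/K)^p$ therefore implies $\ell(T(\mathbf f))\le\ell_B+\varepsilon_1$. At every other $K$, we have $d_K\ge K^{-p}$.*

For unit costs, distributions with a single input point show that $d_K$ in (3) cannot be replaced by a smaller number.

The proof has three steps. First, convexity allows us to bound $\delta_K$ from below by a Lagrange multiplier, which solves an additive system. Second, every solvable additive system has a solution in which the classes fall into a bounded number of groups of identical classes. Third, the resulting problem has fixed dimension, with the group sizes as integer parameters. A nonzero solution of such a problem cannot be smaller than an inverse polynomial.

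The next result shows that whenever a given exponent is valid for one $K$, it is valid there with a polynomial constant.

**Theorem 5** *Consider an algebraic convex family with algebraic values, and a rational $\rho\ge1$. There is a $p$ such that for every $K\ge2$, the number*

$$C_K=\inf_{0<\varepsilon\le1}\delta_K(\varepsilon)/\varepsilon^\rho$$

*is either zero or at least $K^{-p}$.*

**Corollary 6** *Consider a family as in Theorem 5, where $\Omega_K$ is $R^K$ or $\{\mathbf f:\sum_kf_k=0\}$. There is a $p$ such that the following hold at every $K$ for which the formulation is ISC.*

- *If each $\Psi_c$ is polyhedral, then $\ell(T(\mathbf f))-\ell_B\le K^p\,\mathcal R(\mathbf f)$.*
- *If each $\Psi_c$ has a Lipschitz gradient, then $\ell(T(\mathbf f))-\ell_B\le K^p\,\mathcal R(\mathbf f)^{1/2}$.*

Theorem 4 fails if we drop convexity, allow summands that depend on two scores, or allow arbitrary real coefficients. The constructions are in Appendix C.

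**Theorem 7** *There are an integer $b$ and three symmetric, continuously differentiable families, each ISC for every $K\ge2$, with the following properties.*

1. *The first is non-convex, and both its values and the gradient of $W$ are given by additive relations. It has $\delta_K(1/2)\le2^{-2^K}$.*
2. *The second is convex and given by one semi-algebraic formula, in which some summands depend on two scores. It has $\delta_K(K^{-b})\le2^{-2^K}$ for $K\ge3$.*
3. *The third would satisfy Definition 3 if one transcendental coefficient were allowed. For every $p$, it has $\delta_K(K^{-b})<K^{-p}$ for infinitely many $K$.*

## 4. Examples of Algebraic Formulations

In this section $\Omega_K=I^K$. For the scale $(R,\mathrm{id})$ we also allow the constraint $\sum_kf_k=0$, which adds one free global multiplier to every $\xi_k$. All losses are assumed to be convex and bounded below.

### 4.1 Differentiable Formulations

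With $u_k=\sigma(f_k)$ and a vector-valued function $t$, consider

$$\Psi_c(\mathbf f)=G\Big(u_c,\sum_kt(u_k)\Big)+\sum_kg(u_k). \tag{4}$$

**Proposition 8** *If $G,t,g$ are continuously differentiable on open domains, and $\nabla G,t,g'$ are semi-algebraic, then (4) is an algebraic convex family. It has algebraic values if $G$ and $g$ are semi-algebraic.*

**Proof** Let $S=\sum_kt(u_k)$ and $Q=\sum_kq_k\nabla_2G(u_k,S)$. The gradient of $W$ has components

$$\xi_k=\sigma'(f_k)\big[q_k\partial_1G(u_k,S)+Q\cdot t'(u_k)+g'(u_k)\big],$$

and $\sigma'(f_k)$ is $1$ or $u_k$. These equations are additive. The claim about values follows directly from (4). ■

Only the derivatives of $G$ and $g$ need be semi-algebraic, so logarithms are allowed. Thus (4) covers logistic regression and the one-versus-all method with logistic or exponential loss. It covers Zhang's coupled background method $\psi(f_c)+s(\sum_kt(f_k))$ with continuously differentiable semi-algebraic components. It also covers the pairwise method $\sum_k\phi(f_c-f_k)$ when $\phi(z)=e^{-z}$ or $\phi$ is a polynomial with rational coefficients.

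### 4.2 Non-Differentiable Formulations

For the scale $(R,\mathrm{id})$, consider

$$\Psi_c(\mathbf f)=G\Big(f_c,\sum_{k\ne c}t(f_k)\Big). \tag{5}$$

**Proposition 9** *Let $G:R^{1+m}\to R$ and $t_1,\ldots,t_m:R\to R$ be convex and semi-algebraic, with $G$ non-decreasing in its last $m$ arguments. Then (5) is an algebraic convex family with algebraic values.*

**Proof** Let $S=\sum_kt(f_k)$. By the convex sum and chain rules (Hiriart-Urruty and Lemaréchal, 1993, Section VI.4), the subgradients of $W$ are exactly the vectors

$$\xi_k=q_k\alpha_k+\sum_{i=1}^m(Q_i-q_k\beta_{k,i})\tau_{k,i},$$

where $(\alpha_k,\beta_k)\in\partial G(f_k,S-t(f_k))$, $\tau_{k,i}\in\partial t_i(f_k)$ and $Q=\sum_kq_k\beta_k$. Here non-negative multiples of the interval $\partial t_i(f_k)$ have been merged by adding their coefficients. These conditions and (5) are additive. ■

This includes the one-versus-all method and the constrained methods of Lee et al. (2004) and Zou et al. (2008), with any convex semi-algebraic margin loss. It also includes the reinforced hinge loss of Liu and Yuan (2011) with a rational mixing parameter.

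### 4.3 Formulations Defined by an Entropy

Let $g$ be continuous, convex and semi-algebraic on $[0,1]$. The associated Fenchel–Young loss (Blondel et al., 2020) is

$$\Psi_c(\mathbf f)=\max_{\pi\in\Lambda_K}\Big[\pi\cdot\mathbf f-\sum_kg(\pi_k)\Big]-f_c.$$

The subgradients of $W$ are the vectors $\pi-\mathbf q$ with $\pi$ a maximizer. A vector $\pi\in\Lambda_K$ is a maximizer exactly when $f_k-\mu\in\partial g(\pi_k)$ for all $k$ and some global $\mu$. Hence this family is algebraic, with algebraic values.

Finally, by the sum rule, a sum of families from this section with the same scale and domain is again algebraic.

## 5. Kernel Multi-Category Classification Methods

Take unit costs. Let $H$ be a reproducing kernel Hilbert space whose evaluation functionals have norm at most one. In (1), let $C$ consist of the $\Omega_K$-valued predictors whose components have $H$-norm at most $A$. Assume that the losses extend symmetrically to $R^K$ and are $\gamma_A$-Lipschitz on $[-A,A]^K$ for the maximum norm.

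Lemma 19 of Zhang (2004) bounds the expected largest deviation over $C$ between empirical and true $\Psi$ risk by $C_0\sqrt K\gamma_AA\ln^{3/2}n/\sqrt n$. Here $n\ge2$ and $C_0$ is universal.

**Corollary 10** *For an algebraic convex family and $p$ as in Theorem 4, the estimator (1) satisfies*

$$\mathbf E\,\ell(T(\hat{\mathbf f}))-\ell_B\le d_K+K\left(\inf_{\mathbf f\in C}\mathcal R(\mathbf f)+2C_0\frac{\sqrt K\gamma_AA\ln^{3/2}n}{\sqrt n}\right)^{1/p}.$$

**Proof** The risk of an empirical minimizer exceeds the best risk in $C$ by at most twice the largest deviation. Apply (3) and Jensen's inequality. ■

Suppose that the formulation is ISC and $\inf_C\mathcal R\le\frac12(\varepsilon/K)^p$. Then a sample size polynomial in $K$, $1/\varepsilon$ and $\gamma_AA$ gives expected excess error at most $\varepsilon$.

## 6. Conclusion

For algebraic convex families, infinite-sample consistency already implies an excess risk bound that is polynomial in both the accuracy and the number of classes. Zhang's qualitative theorem does not need convexity, but this quantitative version does.

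Our framework does not treat pairwise methods with a general margin loss, or exponential losses combined with a sum-to-zero constraint. It would also be useful to bound $p$ in terms of the length and degree of the defining formula.

## Appendix A. Additive Semi-Algebraic Systems

We use the following standard facts (Bochnak et al., 1998, Chapters 1, 2 and 5).

- A set defined from semi-algebraic sets by a first-order formula is semi-algebraic, again with rational coefficients. This covers derivatives, suprema and conditions of the form "for all large $B$".
- Semi-algebraic maps do not increase dimension. A semi-algebraic subset of $R^n$ with empty interior has dimension less than $n$. Both statements also hold with real coefficients.
- A semi-algebraic set is a finite union of cylindrical cells whose defining functions are real analytic.

A cell is built one coordinate at a time, as a graph or as an open band between graphs. Write $Z_\theta=\{z:(\theta,z)\in Z\}$. If $Z$ is a cell with leading coordinates $\theta$, we can parametrize each band by $R$. This gives an integer $n$ and a semi-algebraic map $\varphi(\theta,x)$ such that $\varphi_\theta:R^n\to Z_\theta$ is an analytic bijection whenever $Z_\theta\neq\emptyset$.

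The next lemma is in the spirit of the degree principle for symmetric polynomials (Timofte, 2003; Riener, 2012). The use of Lagrange multipliers follows Görlach et al. (2016), who treated multisymmetric polynomials. An induction on dimension allows us to handle arbitrary semi-algebraic sets.

**Lemma 11** *For every semi-algebraic $Z\subset R^a\times R^r$ there is an $N$ with the following property. For all $\theta$ and $K$, every sum of $K$ points of $Z_\theta$ is also a sum of $K$ points of $Z_\theta$ that take at most $N$ distinct values.*

**Proof** We use induction on the largest dimension $n$ of a fiber, for all $a$ simultaneously. The property passes to finite unions, since we can split the summands among the pieces and add the values of $N$. We may therefore assume that $Z$ is a cell with a parametrization $\varphi_\theta:R^n\to Z_\theta$. If $n=0$, take $N=1$.

Let $n\ge1$. For $\lambda\in R^r$ and $\kappa\in R^{r+1}$, put

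$$F(x)=\lambda\cdot\varphi_\theta(x)+\sum_{i=1}^{r+1}\kappa_i\|x\|^{2i}.$$

Define $Z'_{\theta,\lambda,\kappa}=\varphi_\theta(\{\nabla F=0\})$ if $F$ is non-constant, and let this set be empty otherwise. These subsets of $Z_\theta$ are the fibers of one semi-algebraic set $Z'$. The critical set of a non-constant analytic function on $R^n$ has empty interior, so the fibers have dimension less than $n$. The induction hypothesis gives an $N$ for $Z'$. We show that it works for $Z$.

Fix $\theta$ and a sum $S=\sum_{k=1}^K\varphi_\theta(x_k)$. Choose components $\varphi_{\theta,l}$, $l\in J$, that form a basis for the span of all components of $\varphi_\theta$ modulo constant functions. The $r+1$ functions $\|x\|^{2i}$ are linearly independent modulo constants. Hence one of them, say $g$, lies outside this span.

Minimize $\sum_kg(y_k)$ subject to $\sum_k\varphi_{\theta,l}(y_k)=S_l$ for $l\in J$. The feasible set is closed and nonempty and the objective is coercive, so a minimizer exists. Every component of $\varphi_\theta$ is an affine function of the chosen ones. Thus the minimizer satisfies $\sum_k\varphi_\theta(y_k)=S$.

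At the minimizer, the gradients of the objective and of the constraints are linearly dependent. Therefore all $y_k$ are critical points of one nontrivial linear combination of $g$ and the $\varphi_{\theta,l}$, $l\in J$. By the choice of $J$ and $g$, this combination is non-constant. So all $\varphi_\theta(y_k)$ belong to one fiber of $Z'$, and the induction hypothesis applies to their sum. ■

Let $\mathcal M_K$ be the finite set of vectors $\mathbf m\in\{0,1,2,\ldots\}^N$ with sum $K$.

**Corollary 12** *Let $E_K$ be the set of $\theta$ that satisfy an additive relation with no free class variables. There are an integer $N$ and a semi-algebraic set with fibers $E(\mathbf m)$, $\mathbf m\in R^N$, such that $E_K=\bigcup_{\mathbf m\in\mathcal M_K}E(\mathbf m)$ for all $K\ge2$.*

**Proof** Apply Lemma 11 to the set $Z$ of Definition 2, with both $\theta$ and the sum as parameters. Define

$$E(\mathbf m)=\Big\{\theta:\ \exists z_1,\ldots,z_N\ \ \forall i\le N,\ \ \Big(\theta,\sum_jm_jz_j,z_i\Big)\in Z\Big\}.$$

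Repeating each $z_i$ exactly $m_i$ times shows that $E(\mathbf m)\subset E_K$. Lemma 11 gives the reverse inclusion. If fewer than N values occur, we list one of them again with multiplicity zero. ■

The last ingredient is the classical root bound of Cauchy, applied with integer parameters.

**Lemma 13** *For a real-valued semi-algebraic function $h$ there is a $p$ with the following property. If $\mathbf m$ is an integer point of its domain and $L\ge\max(2,\|\mathbf m\|_\infty)$, then $h(\mathbf m)=0$ or $|h(\mathbf m)|\ge L^{-p}$.*

**Proof** Describe the graph of $h$ by the signs of finitely many integer polynomials $P_i(\mathbf m,y)$. Some $P_i(\mathbf m,\cdot)$ that is not identically zero must vanish at $h(\mathbf m)$. Otherwise all signs would be locally constant in $y$, and the graph would contain a vertical segment.

The coefficients of this polynomial are integers. Their absolute values sum to at most $L^p$, with $p$ depending only on the $P_i$. Suppose that $0<|h(\mathbf m)|\le1$, and divide by a power of $y$ to make the constant term nonzero. That term has absolute value at least one, so $1\le L^p|h(\mathbf m)|$. ■

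## Appendix B. Proofs of Theorems 4 and 5 and Corollary 6

We first fix $K$. The constants in the next three lemmas may depend on it.

**Lemma 14** *For every $\eta>0$ there is a finite set $F\subset\Omega_K$ such that $\min_{\mathbf g\in F}\Delta W(\mathbf q,\mathbf g)<\eta$ for all $\mathbf q\in\Lambda_K$.*

**Proof** Since $W^*$ is continuous, the sets $\{\mathbf q:\Delta W(\mathbf q,\mathbf g)<\eta\}$ form an open cover of the compact set $\Lambda_K$. ■

For $B>1$, let $I_B=[-B,B]$ for the scale $(R,\mathrm{id})$, and let $I_B=\sigma^{-1}([1/B,B])$ for the other two scales. The compact sets $\Omega_K\cap I_B^K$ increase to $\Omega_K$. Given $\mathbf q$, $c$ and $B$, define

$$V(w)=\inf\{\Delta W(\mathbf q,\mathbf f):\ \mathbf f\in\Omega_K\cap I_B^K,\ \ f_k-f_c\le w\text{ for }k\ne c\}.$$

This is a convex function of $w$ with values in $[0,+\infty]$.

A *certificate* for $(\mathbf q,c,B,w)$ consists of a feasible $\mathbf f$, a vector $\xi\in\partial W(\mathbf q,\mathbf f)$, and vectors $\lambda,\mu\in R^K$ such that:

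- $\lambda_k\ge0$, and $\lambda_k=0$ unless $k\neq c$ and $f_k-f_c=w$;
- $\mu_k>0$ only if $f_k=\max I_B$, and $\mu_k<0$ only if $f_k=\min I_B$;
- $\xi+\lambda+\mu=\nu\mathbf e_c$, where $\nu=\sum_k\lambda_k$.

**Lemma 15** *For all large $B$, a certificate exists for every $\mathbf q$, $c$ and $w>0$. Every certificate satisfies*

$$V(w')\ge V(w)+\nu(w-w')\qquad\text{for all }w'\in R. \tag{6}$$

**Proof** Averaging the permutations of a relative interior point of $\Omega_K$ gives a constant vector in its relative interior. For large $B$, this vector is interior to the polyhedron defined by the box and the inequalities $f_k-f_c\le w$.

A minimizer $\mathbf f$ exists by compactness. By the sum rule (Rockafellar, 1970, Theorem 23.8), there is a $\xi\in\partial W(\mathbf q,\mathbf f)$ such that $-\xi$ is normal to the polyhedron at $\mathbf f$. Expanding $-\xi$ in the active constraints gives $\lambda$ and $\mu$.

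Now take any certificate and any $\mathbf g$ feasible for $w'$. Since $\mu\cdot(\mathbf g-\mathbf f)\le0$,

$$W(\mathbf q,\mathbf g)-W(\mathbf q,\mathbf f)\ge\xi\cdot(\mathbf g-\mathbf f)\ge\sum_k\lambda_k\big[(f_k-f_c)-(g_k-g_c)\big]\ge\nu(w-w').$$

Together with $\Delta W(\mathbf q,\mathbf f)\ge V(w)$, this proves (6). ■

For $0<s\le1$, let $\omega(s)=s$ if $\sigma=\mathrm{id}$, and let $\omega(s)=\ln(1+s)$ if $\sigma=\exp$. In both cases $s/2\le\omega(s)\le s$.

Let $E_K$ be the set of triples $(\varepsilon,s,B)$ for which there exist $\mathbf q$ and $c$ with $\max_kq_k-q_c\ge\varepsilon$, and a certificate for $(\mathbf q,c,B,\omega(s))$ with $\nu<s$. We call $(\varepsilon,s)$ *safe* if $(\varepsilon,s,B)\notin E_K$ for all large $B$. Increasing $\varepsilon$ preserves safety.

**Lemma 16** *If $(\varepsilon,s)$ is safe, then $\delta_K(\varepsilon)\ge s^2/2$. Conversely, if $\delta_K(\varepsilon)>0$, then $(\varepsilon,s)$ is safe for all small $s>0$.*

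**Proof** Both claims are trivial for $\varepsilon>1$, so assume $\varepsilon\le1$. For the first claim, take $\mathbf q,\mathbf f,c$ as in the definition of $\delta_K(\varepsilon)$. For large $B$, the vector $\mathbf f$ is feasible for $w=0$, and there is a certificate at $\omega(s)$ with $\nu\ge s$. By (6),

$$\Delta W(\mathbf q,\mathbf f)\ge V(0)\ge\nu\,\omega(s)\ge s^2/2.$$

For the converse, choose $\eta>0$ with $2\eta\le\delta_K(\varepsilon)$. The set $\Omega_K$ contains a non-constant vector. Otherwise every class would always have a largest score, and $\delta_K(\varepsilon)$ would be zero.

Move the largest coordinate of this vector to position $c$ and average over the permutations fixing $c$. This gives $\mathbf g^c\in\Omega_K$ and $w_0>0$ with $g^c_k-g^c_c=-w_0$ for $k\ne c$. Let $M>0$ bound $\Delta W(\mathbf q,\mathbf g^c)$ for all $\mathbf q$ and $c$. Take $F$ from Lemma 14, and let $w_1>0$ bound all coordinate differences of its elements.

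Let $B$ be so large that the box contains $F$ and every $\mathbf g^c$. If $\max_kq_k-q_c\ge\varepsilon$, then

$$V(-w_0)\le M,\qquad V(0)\ge2\eta,\qquad V(w_1)\le\eta.$$

For $w>0$, convexity gives $V(0)\le V(w)+wM/w_0$. Hence $V(w)\ge3\eta/2$ when $0<w\le w_0\eta/(2M)$. For any certificate at such a $w$, inequality (6) with $w'=w_1$ gives $\nu\ge\eta/(2w_1)$. Thus $(\varepsilon,s)$ is safe whenever $s\le\min\{1,\ w_0\eta/(2M),\ \eta/(2w_1)\}$. ■

**Proof of Theorem 4.** In the variables $u_k=\sigma(f_k)$, the constraint $f_k-f_c\le\omega(s)$ reads $u_k\le u_c+s$ or $u_k\le(1+s)u_c$. The box conditions are also semi-algebraic in these variables. We select $c$, and a class $j$ with $q_j-q_c\ge\varepsilon$, by indicators. By Definition 3 and the closure properties in Section 2, membership in $E_K$ is therefore an additive relation.

Let $E(\mathbf m)$ be given by Corollary 12. Call $(\varepsilon,s)$ *$\mathbf m$-safe* if $(\varepsilon,s,B)\notin E(\mathbf m)$ for all large $B$. Since $\mathcal M_K$ is finite, a pair is safe exactly when it is $\mathbf m$-safe for all $\mathbf m\in\mathcal M_K$. Define

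$$h(\mathbf m,\varepsilon)=\sup\{s_0\in[0,1]:(\varepsilon',s)\text{ is }\mathbf m\text{-safe for all }\varepsilon'\ge\varepsilon\text{ and }0<s<s_0\},$$

$$d(\mathbf m)=\inf\big(\{\varepsilon>0:h(\mathbf m,\varepsilon)>0\}\cup\{1\}\big).$$

These functions are semi-algebraic and do not depend on $K$. The function $h$ is non-decreasing in $\varepsilon$. For $\mathbf m\in\mathcal M_K$ it equals one when $\varepsilon>1$, so $h(\mathbf m,\varepsilon)>0$ for every $\varepsilon>d(\mathbf m)$.

The first part of Lemma 16 gives

$$\delta_K(\varepsilon)\ge\tfrac12\min_{\mathbf m\in\mathcal M_K}h(\mathbf m,\varepsilon)^2. \tag{7}$$

The second part shows that the right side is positive whenever the left side is. It follows that

$$d_K=\max_{\mathbf m\in\mathcal M_K}d(\mathbf m).$$

Lemma 13 applied to $d$ gives a $p_1$ such that $d_K=0$ or $d_K\ge K^{-p_1}$.

Next apply Lemma 13 to the function $(\mathbf m,M)\mapsto h(\mathbf m,d(\mathbf m)+1/M)$. For $\mathbf m\in\mathcal M_K$ and integers $M\ge1$, its value is positive, hence at least $(KM)^{-p_2}$ for a fixed $p_2$. Given $t\in(0,1]$, take $M=\lceil1/t\rceil\le2/t$. Monotonicity of $h$, inequality (7) and $t/K\le1/2$ yield

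$$\delta_K(d_K+t)\ge\frac12\Big(\frac t{2K}\Big)^{2p_2}\ge\Big(\frac tK\Big)^{4p_2+1}.$$

Thus (2) and the claim about $d_K$ hold for any integer $p\ge\max(p_1,4p_2+1)$.

It remains to prove (3). Let $z(x)=\sum_ca_cP(Y=c|x)\in(0,1]$ and $q_c(x)=a_cP(Y=c|x)/z(x)$. Selecting at each $x$ the first best element of the set $F$ in Lemma 14 gives a measurable predictor that is pointwise within $\eta$ of optimal. Therefore

$$\mathcal R(\mathbf f)=\mathbf E\big[z(X)\,\Delta W(\mathbf q(X),\mathbf f(X))\big].$$

By (2), the conditional excess cost satisfies

$$z\big(\max_kq_k-q_{T(\mathbf f)}\big)\le zd_K+zK\Delta W^{1/p}\le d_K+K(z\Delta W)^{1/p}.$$

Taking expectations and using Jensen's inequality proves (3). ■

**Proof of Theorem 5.** Now let $E_K$ be the set of $(\varepsilon,\Delta,B)$ for which there exist $\mathbf q,\mathbf f,c$ as in the definition of $\delta_K(\varepsilon)$, together with $\mathbf g\in\Omega_K\cap I_B^K$ and $\xi\in\partial W(\mathbf q,\mathbf g)$, such that $-\xi$ is normal to the box at $\mathbf g$ and

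$$W(\mathbf q,\mathbf f)-W(\mathbf q,\mathbf g)<\Delta.$$

This relation is additive because the family has algebraic values.

As in Lemma 15, for large $B$ the condition on $\mathbf g$ and $\xi$ says exactly that $\mathbf g$ minimizes $W(\mathbf q,\cdot)$ on $\Omega_K\cap I_B^K$. By Lemma 14, this minimum decreases to $W^*(\mathbf q)$ uniformly in $\mathbf q$. Hence, for all large $B$, the triple lies outside $E_K$ if $\Delta<\delta_K(\varepsilon)$, and inside $E_K$ if $\Delta>\delta_K(\varepsilon)$.

Take $E(\mathbf m)$ from Corollary 12. Let $C(\mathbf m)$ be the supremum of those $C\in[0,1]$ such that, for every $\varepsilon\in(0,1]$ and $\Delta<C\varepsilon^\rho$, we have $(\varepsilon,\Delta,B)\notin E(\mathbf m)$ for all large $B$. An empty supremum is taken to be zero. This function is semi-algebraic, and the preceding paragraph gives

$$\min(1,C_K)=\min_{\mathbf m\in\mathcal M_K}C(\mathbf m).$$

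Lemma 13 completes the proof. ■

**Proof of Corollary 6.** By Theorem 5 and the integration step above, it suffices to show for a fixed $K$ that $C_K>0$, with $\rho=1$ and $\rho=2$ respectively.

Theorem 1 of Frongillo and Waggoner (2021) states that a non-negative polyhedral loss on a Euclidean space, with a decision rule consistent for a finite target loss, satisfies a linear excess risk bound. Add a constant so that $\Psi_c\ge0$. For each $c$, apply their theorem to the rule $T$ that breaks ties in favor of $c$. This rule is consistent by Zhang's Theorem 3. The polyhedral case follows.

Suppose next that the gradients are $L$-Lipschitz and that $C_K=0$ for $\rho=2$. Then there are $\mathbf q^n,\mathbf f^n$ and a class $c$ with $f^n_c=\max_kf^n_k$ such that

$$\varepsilon_n:=\max_kq^n_k-q^n_c>0,\qquad\Delta W(\mathbf q^n,\mathbf f^n)/\varepsilon_n^2\to0.$$

Since $d_K=0$, we have $\varepsilon_n\to0$.

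By ISC, some vector with smaller risk than $\mathbf f^n$ has its largest score at a most probable class $j$. The segment joining it to $\mathbf f^n$ contains a *tied* vector, meaning one with $f_j=f_c$. Replace $\mathbf f^n$ by this vector, which does not increase the risk.

Along a subsequence, $j$ is fixed and $\mathbf q^n\to\mathbf q$, with $q_j=q_c=\max_kq_k$. Moreover $\Delta W(\mathbf q,\mathbf f^n)\to0$. This holds because $\mathbf q\le(1+o(1))\mathbf q^n$ coordinatewise, the losses are non-negative, and $W^*$ is continuous.

Put $\mathbf v=\mathbf e_j-\mathbf e_c$ and $\alpha(\mathbf f)=\mathbf v\cdot\nabla\Psi_c(\mathbf f)$. For tied $\mathbf f$ and any $\mathbf r\in\Lambda_K$, symmetry gives

$$\mathbf v\cdot\nabla W(\mathbf r,\mathbf f)=-(r_j-r_c)\alpha(\mathbf f).$$

A gradient step along $\mathbf v$ shows that $\Delta W(\mathbf q^n,\mathbf f^n)\ge\varepsilon_n^2\alpha(\mathbf f^n)^2/(4L)$. Thus $\alpha(\mathbf f^n)\to0$.

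Let $\mathbf q'=\mathbf q+q_c\mathbf v$, whose only most probable class is $j$. A tied vector has the same risk under $\mathbf q'$ and $\mathbf q$, and it attains its maximum at some class other than $j$. So ISC gives a $\mathbf g$ and an $\eta>0$ with $W(\mathbf q',\mathbf g)=W^*(\mathbf q)-\eta$.

Write $\mathbf g=\bar{\mathbf g}+x\mathbf v$ with $\bar{\mathbf g}$ tied. For fixed $t\in(0,1)$, let $\mathbf h^n=(1-t)\mathbf f^n+t\bar{\mathbf g}$. Using convexity twice,

$$W^*(\mathbf q)-2txq_c\,\alpha(\mathbf h^n)\le W(\mathbf q',(1-t)\mathbf f^n+t\mathbf g)\le W^*(\mathbf q)-t\eta+o(1).$$

Hence $\liminf_n2xq_c\,\alpha(\mathbf h^n)\ge\eta$ for every $t$.

On the other hand, a convex function $\psi$ with an $L$-Lipschitz gradient satisfies

$$\frac{\|\nabla\psi(\mathbf f)-\nabla\psi(\mathbf h)\|^2}{4L}\le\psi(\mathbf f)+\psi(\mathbf h)-2\psi\Big(\frac{\mathbf f+\mathbf h}2\Big).$$

Applying this to every $\Psi_k$ and averaging with weights $\mathbf q$, we obtain

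$$\frac{q_c}{4L}\|\nabla\Psi_c(\mathbf f^n)-\nabla\Psi_c(\mathbf h^n)\|^2\le\Delta W(\mathbf q,\mathbf f^n)+\Delta W(\mathbf q,\mathbf h^n)\le t\,\Delta W(\mathbf q,\bar{\mathbf g})+o(1).$$

Thus $\limsup_n|\alpha(\mathbf h^n)|=O(\sqrt t)$. For small $t$, this is a contradiction. ■

## Appendix C. Consistent Formulations without Polynomial Bounds

For $\theta\in R$ and $\mathbf x\in R^K$, define

$$\chi(\theta,\mathbf x)=\Big(\theta^8-2\sum_kx_k^2(\theta^2-x_k^2)_+^2\Big)_+.$$

Its square is continuously differentiable. Let $y_i=\frac14\,2^{-2^{i-1}}$ for $i\ge1$. Then $y_1=1/8$, $y_{i+1}=4y_i^2$ and $\sum_iy_i<5/24$.

**Lemma 17** *If $\theta\ne0$ and no $|x_k|$ lies in $(0,|\theta|)$, then $\chi(\theta,\mathbf x)>0$. If $|\theta|\le1/3$, then $\chi(\theta,\cdot)$ is $\sqrt K$-Lipschitz. If $|\theta|\le1/3$ and $y_1,\ldots,y_m$ occur among the coordinates of $\mathbf x$, where $m\ge1$, then $\chi(\theta,\mathbf x)\le2^{-2^{m+2}}$.*

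**Proof** In the first case the sum vanishes. For the second claim, each partial derivative in $\mathbf x$ of the expression in parentheses has absolute value at most $8|\theta|^5\le1$.

For the third claim, the intervals $[2y_i,\sqrt{y_i}]$, $i\le m$, cover $[2y_m,1/3]$. If $|\theta|$ lies in the $i$-th interval, then $2y_i^2(\theta^2-y_i^2)^2\ge\frac98\theta^8$, so $\chi=0$. If $|\theta|<2y_m$, then $\chi\le(4y_m)^8=2^{-2^{m+2}}$. ■

**Lemma 18** *Let $\Omega_K=\{\mathbf f:\sum_kf_k=0,\ \|\mathbf f\|\le1\}$. Let $P$ be a symmetric, continuously differentiable function that is positive on $\Omega_K$ and has a $K^l$-Lipschitz gradient there, where $l\ge0$. For $\tau\in R$ and $\kappa=K^{-l-4}$, put*

$$\Phi(\mathbf f)=\sum_k\sqrt{(f_k-\tau)^2+P(\mathbf f)^2}+\tfrac12K^{l+1}\|\mathbf f\|^2,\qquad\Psi_c(\mathbf f)=\kappa\Phi(\mathbf f)-f_c.$$

*This formulation is convex and ISC. If $\mathbf f^*\in\Omega_K$ satisfies $f_1^*=f_2^*=\max_kf^*_k=\tau$, then $\delta_K(\kappa)\le P(\mathbf f^*)$.*

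**Proof** Each square root is the supremum of $\alpha(f_k-\tau)+\beta P(\mathbf f)$ over $\alpha^2+\beta^2\le1$. Each of these functions becomes convex after adding $K^l\|\mathbf f\|^2/2$. Hence $\Phi$ is convex.

Since $\Omega_K$ is compact, ISC follows if no minimizer of $\kappa\Phi(\mathbf f)-\mathbf q\cdot\mathbf f$ has $f_c\ge f_j$ when $q_c<q_j$. If $f_c>f_j$, exchanging the two scores lowers the risk. If $f_c=f_j$, then $\partial_c\Phi=\partial_j\Phi$ by symmetry. The optimality equations $\kappa\partial_k\Phi-q_k+\mu_1+\mu_2f_k=0$ then force $q_c=q_j$. Both cases are therefore impossible.

Let $\Phi_0$ be $\Phi$ with $P$ replaced by zero, so that $\Phi_0\le\Phi\le\Phi_0+KP$. There is a subgradient $\zeta$ of $\Phi_0$ at $\mathbf f^*$ with $\zeta_1-\zeta_2=2$ and $\|\zeta\|_\infty\le2K^{l+1}$. Let $\bar\zeta$ be the mean of its coordinates, and put $q_k=1/K+\kappa(\zeta_k-\bar\zeta)$. Since $4K^{-3}\le1/K$, we have $\mathbf q\in\Lambda_K$.

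The vector $\mathbf f^*$ minimizes $\kappa\Phi_0(\mathbf f)-\mathbf q\cdot\mathbf f$ on $\Omega_K$. Thus $\Delta W(\mathbf q,\mathbf f^*)\le\kappa KP(\mathbf f^*)\le P(\mathbf f^*)$. Class 2 has a largest score and $q_1-q_2=2\kappa$, which proves the bound. ■

**Proof of Theorem 7.** *First family.* On $R^K$, let $\bar f$ be the mean score and put

$$\pi_k=\frac1K+\bar f(f_k-\bar f),\qquad\theta=\frac{(\bar f)_+^2}{3(1+\bar f^2)},\qquad\Psi_c(\mathbf f)=\|\pi-\mathbf e_c\|^2-\frac{\chi(\theta,\pi)^2}{2K}.$$

These losses are bounded below. They are built from continuously differentiable semi-algebraic maps and finitely many sums. Each summand depends on one score and on earlier sums. So the values are additive, and by the chain rule so is the gradient of $W$.

We have $W=1-\|\mathbf q\|^2+J(\pi,\theta)$, where

$$J(\pi,\theta)=\|\pi-\mathbf q\|^2-\chi(\theta,\pi)^2/(2K).$$

Every pair with $\sum_k\pi_k=1$ and $0<\theta<1/3$ arises from some $\mathbf f$. The infimum of $J$ over scores is therefore its minimum over $\{\sum_k\pi_k=1\}\times[0,1/3]$. This minimum is negative, as Lemma 17 shows for $\pi=\mathbf q$ and small $\theta>0$.

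Suppose that $q_c<q_j$ and that a minimizing sequence has $f_c\ge f_j$. Eventually $J<0$, so $\bar f>0$ and $\pi_c\ge\pi_j$. The pairs $(\pi,\theta)$ are bounded, and a limit point minimizes $J$ with $\pi_c\ge\pi_j$. If this inequality is strict, an exchange lowers $J$. If it is an equality, the derivative of $J$ along $\mathbf e_j-\mathbf e_c$ is $-2(q_j-q_c)\neq0$. Both cases are contradictions, so the formulation is ISC.

Now take $\mathbf q=(1-\sum_{i<K}y_i,\ y_1,\ldots,y_{K-1})$, and choose $\mathbf f$ with $\bar f=-1$ and $\pi=\mathbf q$. This vector predicts class $K$, for which $q_1-q_K\ge1/2$, and it has $J=0$. For every other pair $(\pi,\theta)$, Lemma 17 gives $\chi(\theta,\pi)^2\le2\chi(\theta,\mathbf q)^2+2K\|\pi-\mathbf q\|^2$. Hence

$$J(\pi,\theta)\ge-\chi(\theta,\mathbf q)^2/K\ge-2^{-2^K}.$$

This proves $\delta_K(1/2)\le2^{-2^K}$.

The other two families come from Lemma 18, with

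$$P_2(\mathbf f)=\sum_i\chi(f_i,\mathbf f)^2+\big(\tfrac1{32}-\|\mathbf f\|^2\big)_+^2,\qquad P_3(\mathbf f)=\sum_kf_k^2\big(f_k^2-\tfrac1K\big)^2+\big(\|\mathbf f\|^2-\alpha\big)^2,$$

where $\alpha=\sum_{i\ge1}2^{-i!}$ is a Liouville number. Both functions are compositions, of fixed depth, of sums over classes, polynomials and the map $z\mapsto z_+^2$. Their gradients are therefore $K^l$-Lipschitz on the unit ball for some fixed integer $l$. Set $b=l+4$.

*Second family.* Use $P_2$ and $\tau=1/8$. The last term of $P_2$ is positive at zero. At any other point, Lemma 17 applies with $\theta$ equal to a nonzero coordinate of smallest absolute value. So $P_2>0$.

For $K\ge3$, take

$$\mathbf f^*=\Big(\tfrac18,\ y_1,\ldots,y_{K-2},\ -\tfrac18-\sum_{i\le K-2}y_i\Big).$$

Its coordinates have absolute value at most $1/3$, and $1/32\le\|\mathbf f^*\|^2\le1$. Lemmas 17 and 18 give

$$\delta_K(K^{-b})\le K\,2^{-2^{K+1}}\le2^{-2^K}.$$

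*Third family.* Use $P_3$ and $\tau=K^{-1/2}$. Every summand in the loss depends on one score and on earlier sums. The gradient of $W$ and the normal cone of $\Omega_K$ are thus given by additive relations, apart from the coefficient $\alpha$. At a zero of $P_3$, the number $\alpha=\|\mathbf f\|^2$ would be a multiple of $1/K$. So $P_3>0$.

For $i\ge2$, take $K=2^{i!+1}$ and $j=2^{i!}\sum_{r\le i}2^{-r!}$, so that $2\le j<K/2$. Let $\mathbf f^*$ have its first $j$ coordinates equal to $\tau$, the next $j$ equal to $-\tau$, and the rest zero. Lemma 18 gives

$$\delta_K(K^{-b})\le(2j/K-\alpha)^2\le4(K/2)^{-2(i+1)}.$$

For every $p$, this is less than $K^{-p}$ when $i$ is large. ■
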